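# Exact Fitting of Arbitrary Signals by Chirps: Asymptotically Half a Chirp per Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many linear chirps, with normalized rates bounded by $\delta$, are needed to reproduce every vector of $N$ regularly spaced complex samples. For $\delta=0$ the answer is $N$. It is shown that for every $\delta>0$ the answer lies between $N/2$ and $N/2+2\sqrt N+5$, and that it is at most $\lceil N/2\rceil+2$ if $\delta\ge 6/N^2$. In the latter range and for large $N$, an iteration finds $(1/2+\varepsilon)N$ chirps whose total power is within a factor $C_\varepsilon$ of the signal power. For $\varepsilon<1/6$ this is impossible when $\delta=o(N^{-2})$. It follows that, for any $\delta>0$, no mixture of $K$ chirps is identifiable from fewer than $2K-O(\sqrt K)$ samples. The condition $N\ge 2K$ stated by Yang, Ge and Wang does have exceptions: for small $\delta$, five samples identify a mixture of three chirps with rates $\pm\delta$.

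## 1. Introduction

A linear chirp is a sinusoid with an additional quadratic term in its phase. Mixtures of chirps are a standard model in radar and sonar, and an exact fit by such a mixture is naturally taken as evidence that the true components have been found. That evidence is empty once the model is large enough to fit every possible data vector.

One line of work concerns the recovery of a given mixture. Yang and Xi [1] use atomic norm minimization. Yang, Ge and Wang [2] reduce identifiability to a rank-constrained feasibility problem and state that $K$ chirps require $N\ge2K$ samples. Their argument applies the implicit function theorem, which needs a Jacobian of locally constant rank. It therefore covers almost every mixture, but it does not exclude special mixtures that are identifiable from far fewer samples. Nor does it say for which data the problem is feasible.

Another line of work concerns maximal ranks. Over the reals, counting parameters does not determine how many components are needed. For instance, real binary forms of degree $d$ need $d$ powers of linear forms on an open set, about twice the count [3]. The general bound of Blekherman and Teitler [4] is twice the least typical rank. For chirps the least typical rank is at least $N/2$, so this does not improve on the $N$ sinusoids of the discrete Fourier transform (DFT). We know of no earlier bound $cN$ with $c<1$.

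This paper determines asymptotically the model order at which all data can be fitted. With $\delta$ the bound on the rates, the findings are as follows.

- For every $\delta>0$, however small, $N/2+O(\sqrt N)$ chirps fit every signal, and $N/2$ are necessary.
- For $\delta\ge6/N^2$, the number $\lceil N/2\rceil+2$ suffices.
- If the total power must remain bounded, then $N^{-2}$ is the critical order of $\delta$ for approaching $N/2$.
- For $\delta>0$, every identifiable mixture needs $2K-O(\sqrt K)$ samples, but $N\ge 2K$ can fail.

The proofs perturb a nontrivial mixture whose samples all vanish, and then rescale. Rescaling a neighborhood of zero is also the argument of [4], where the cancellation doubles the number of terms. Linearizing at a nontrivial representation of zero resembles Coron's return method [5]. Our mixtures are built from the Dirac comb, familiar from uncertainty principles [6] and the Talbot effect [7]. The main work is to show that almost none of their parameters are wasted.

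Section 2 describes the problem and Section 3 proves the main bounds. Section 4 gives the algorithm with bounded power, Section 5 treats identifiability, and Section 6 concludes.

## 2. Problem Description

Write $e(t)=e^{i2\pi t}$. As in [2], a mixture of $K$ chirps has samples
$$
y[n]=\sum_{k=1}^K s_k\,e(f_kn+\tau_kn^2),\qquad 0\le n\le N-1, \tag{1}
$$
where $s_k\in\mathbb C$, $f_k\in\mathbb T=\mathbb R/\mathbb Z$ and $|\tau_k|\le\delta$. Two mixtures are the same if they agree after reordering, merging repeated pairs $(f_k,\tau_k)$ and deleting zero amplitudes. The total power of a mixture is $\sum|s_k|^2$, and the signal power is $\|y\|^2=N^{-1}\sum|y[n]|^2$.

Let $R_\delta(N)$ be the least $K$ such that every $y\in\mathbb C^N$ has the form (1). Then
$$
\lceil N/2\rceil\le R_\delta(N)\le R_0(N)=N. \tag{2}
$$
Indeed, if $4K<2N$, the vectors (1) form a null set. The DFT gives $R_0(N)\le N$, and the Vandermonde determinant shows that $(0,\dots,0,1)$ is not a sum of $N-1$ sinusoids.

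Two normalizations will be used. Shifting $n$ changes only frequencies and phases, so any $N$ consecutive integers can serve as the window. Multiplication by $e(\tau_0n^2)$ is an isometry of $\mathbb C^N$ that shifts all rates by $\tau_0$. Hence, to fit all signals, it suffices to use rates in any fixed interval of length $2\delta$.

## 3. Theory

**Theorem 1.** *For every $\delta>0$ and $N\ge1$, every $y\in\mathbb C^N$ is fitted by infinitely many mixtures of at most $N/2+2\sqrt N+5$ chirps. In particular, $R_\delta(N)/N\to1/2$ uniformly in $\delta>0$.*

**Theorem 2.** *Let $\delta\ge6/N^2$.*

*(a) Every $y\in\mathbb C^N$ is fitted by infinitely many mixtures of at most $\lceil N/2\rceil+2$ chirps.*

*(b) If $N=4q-1$ and at least two of $y[q-1]$, $y[2q-1]$, $y[3q-1]$ are nonzero, then $\lceil N/2\rceil$ chirps suffice.*

For $N\ge11$, Theorem 2 covers the value $\delta=1/(2(N-1))$ that [2] derives from Nyquist sampling.

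### 3.1. Chirped combs

Fix integers $q\ge1$, $J\ge2$ and a real $\gamma>0$. Throughout, $x=n/q$ and $\omega=e(1/q)$. Expand
$$
G(x)=\prod_{l=1}^{J-1}\left(1-e^{i\gamma(x-l)(x+l-1)}\right)=\sum_{j=0}^{J-1}g_j(x;\gamma),
$$
where $g_j$ collects the terms containing exactly $j$ exponential factors. Since $(x-l)(x+l-1)=x(x-1)-l(l-1)$, we have
$$
g_j(x;\gamma)=c_j(\gamma)e^{ij\gamma x(x-1)},\qquad c_j(0)=(-1)^j\tbinom{J-1}{j}.
$$
Also $\overline{g_j(x;\gamma)}=g_j(x;-\gamma)$. For $h=(\sigma_{jk},\alpha_{jk},\beta_{jk})$, with $\sigma_{jk}$ complex and $\alpha_{jk},\beta_{jk}$ real, define
$$
\Phi(h)[n]=\sum_{j=0}^{J-1}g_j(x;\gamma)\sum_{k=0}^{q-1}\omega^{kn}\exp(\sigma_{jk}+i\alpha_{jk}x+i\beta_{jk}x^2).
$$
This is a mixture of $Jq$ chirps with rates $(j\gamma+\beta_{jk})/(2\pi q^2)$. Its value $\Phi(0)[n]$ is $qG(x)$ if $x$ is an integer, and zero otherwise. Let $L$ be the real-linear derivative of $\Phi$ at $0$.

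**Lemma 1.** *Suppose that $\Phi(0)=0$ on a window $W$, that all $c_j(\gamma)\ne0$, and that $(J-1)\gamma/(2\pi q^2)<2\delta$. Suppose that the range of $L$ and the complex span of $p$ sinusoids add up to $\mathbb C^W$. Then every $y\in\mathbb C^W$ is fitted by infinitely many mixtures of at most $Jq+p$ chirps.*

*Proof.* Call the sinusoids $\chi_l$. The map $(h,u)\mapsto\Phi(h)+\sum u_l\chi_l$ vanishes at the origin and is a submersion there. For large $t$, it therefore takes the value $y/t$ at points $(h_t,u_t)\to0$. Multiply the amplitudes by $t$. The rates eventually lie in a fixed interval of length $2\delta$. The $Jq$ parameter pairs of $\Phi(0)$ are distinct, so the largest amplitude tends to infinity even after merging. Thus infinitely many of these mixtures are different. ∎

To find the range of $L$, write
$$
(Lh)[n]=\sum_j g_j(x;\gamma)\left(S_j(n)+iA_j(n)x+iB_j(n)x^2\right),
$$
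where $S_j(n)=\sum_k\sigma_{jk}\omega^{kn}$, and $A_j,B_j$ are obtained likewise from $\alpha,\beta$. These functions on $\mathbb Z/q\mathbb Z$ are arbitrary, except that $A_j(-r)=\overline{A_j(r)}$ and $B_j(-r)=\overline{B_j(r)}$. Hence $L$ is a direct sum of blocks, one for each set of residues $\{r,-r\}$.

For $0<r<q$, put $\xi=r/q$ and conjugate the samples in the class $-r$. Abbreviate $S_j=S_j(r)$, $\tilde S_j=\overline{S_j(-r)}$, $A_j=A_j(r)$ and $B_j=B_j(r)$. The outputs of the block are
$$
\sum_jg_j(x;\gamma)(S_j+iA_jx+iB_jx^2),\qquad x\in\xi+\mathbb Z, \tag{3}
$$
$$
\sum_jg_j(x;-\gamma)(\tilde S_j-iA_jx-iB_jx^2),\qquad x\in-\xi+\mathbb Z, \tag{4}
$$
with $x$ restricted to the window. They define a complex matrix $M(\xi)$ with $4J$ columns. If $\xi\ne1/2$, the unknowns are independent, and the block is onto exactly when $M(\xi)$ has full row rank.

**Lemma 2.** *Let $q$ be odd and take the window $1-J<x<J$. For all sufficiently small $\gamma>0$, every block with $r\ne0$ is onto.*

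*Proof.* The entries of $M(\xi)$ are entire functions of $\gamma$. It suffices to find one complex $\gamma$ at which the row rank is full, because some maximal minor then has isolated zeros. Take $\gamma=-it$ and let $t\to+\infty$.

The nodes are $x=\xi+m$ in (3) and $x=1-\xi+m$ in (4), with $|m|\le J-1$. At either node, $(x-l)(x+l-1)$ is positive for $l\le|m|$ and negative for $l>|m|$. Thus one term in the expansion of the product exponentially dominates all others. It belongs to $g_{|m|}$ in (3), and to $g_{J-1-|m|}$ in (4).

Divide each row by its dominant term and pass to the limit. The system separates according to $j$, with outputs
$$
S_j+iA_jx+iB_jx^2\quad(x=\xi\pm j),
$$
$$
\tilde S_j-iA_jx-iB_jx^2\quad\big(x=1-\xi\pm(J-1-j)\big).
$$
Since $S_j$ and $\tilde S_j$ are free, only the difference quotient across each pair of distinct nodes remains to be prescribed. These quotients are
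$$
i(A_j+2\xi B_j)\qquad\text{and}\qquad-i\big(A_j+2(1-\xi)B_j\big).
$$
They are independent because $\xi\ne1/2$. The limit matrix has full row rank, and hence so does $M(\xi)$ for large $t$. ∎

**Lemma 3.** *Let $J=2$, $\gamma=\pi$, and take the window $0\le x<4$. Then $\Phi(0)=0$, and $M(\xi)$ is invertible for every rational $\xi\in(0,1)$. For every $q$, the range of $L$ consists of the vectors $v$ such that*
$$
v[mq]=c+iam+ibm^2\quad(m=0,1,2,3)\quad\text{for some }c\in\mathbb C,\ a,b\in\mathbb R. \tag{5}
$$

*Proof.* Here $g_0=1$ and $g_1=-e^{i\pi x(x-1)}$. At integers $g_1=-1$, which gives $\Phi(0)=0$ and shows that the block $r=0$ has range (5).

Put $w=e(\xi)$ and $\theta=e^{i\pi\xi(\xi-1)}$. Then
$$
g_1(\xi+m;\pi)=-\theta w^m,\qquad g_1(1-\xi+m;-\pi)=-\theta^{-1}w^m.
$$
After multiplying rows and columns by nonzero constants, the rows of $M(\xi)$ are, for $m=0,1,2,3$,
$$
\begin{aligned}
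&(1,\ 0,\ x,\ x^2,\ w^m,\ 0,\ \zeta w^mx,\ \zeta w^mx^2),&&x=\xi+m,\\
&(0,\ 1,\ x,\ x^2,\ 0,\ w^m,\ w^mx,\ w^mx^2),&&x=1-\xi+m,
\end{aligned}
$$
with $\zeta=\theta^2$. Regard their determinant as a polynomial $\Delta(\zeta)$ of degree at most two over $\mathbb Q(w)$. At $\zeta=0$, columns 2, 6, 7 and 8 vanish in the first four rows. Therefore
$$
\Delta(0)=\pm\det[1,m,m^2,w^m]_{m=0}^3\cdot\det[1,w^m,mw^m,m^2w^m]_{m=0}^3.
$$
Both factors are nonzero confluent Vandermonde determinants, since $w\ne1$.

Let $d$ be the reduced denominator of $\xi$. Then $\theta^2=e(\xi^2-\xi)$ is a primitive $d^2$-th root of unity, so its degree over $\mathbb Q(w)$ is $d$. This proves $\Delta(\theta^2)\ne0$ for $d\ge3$.

If $d=2$, the two sets of nodes coincide. At $\zeta=1$, the four differences of corresponding rows span only two dimensions, so $\Delta(1)=0$. A nonzero rational polynomial of degree at most two cannot vanish at both $1$ and $\theta^2=-i$. Thus $M(1/2)$ is invertible as well. The corresponding block is then an injective real-linear map $\mathbb R^8\to\mathbb C^4$, so it is onto. All blocks with $r\ne0$ are therefore onto. ∎

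### 3.2. Proofs of the theorems

*Proof of Theorem 1.* Take the window of Lemma 2, which contains $(2J-1)q-1$ samples. The integers $x=2-J,\dots,J-1$ in it are zeros of $G$, so $\Phi(0)=0$.

On these $2J-2$ integers, $x(x-1)$ takes $J-1$ distinct values. For small $\gamma>0$, all $c_j(\gamma)$ are nonzero, and a Vandermonde determinant shows that $g_0,\dots,g_{J-2}$ are independent there. Together with Lemma 2, this shows that the range of $L$ contains a complex subspace of codimension at most $J-1$. Sinusoids span $\mathbb C^W$, so Lemma 1 applies with $p=J-1$ once $\gamma$ is small enough.

Now let $a=\sqrt{(N+1)/3}$, let $q$ be the odd integer in $[a,a+2)$, and put $J=\lceil (N+1)/(2q)+1/2\rceil$. Then $J\ge2$ and the window contains at least $N$ samples. The number of chirps is
$$
J(q+1)-1<\left(\frac{N+1}{2q}+\frac32\right)(q+1)-1\le\frac N2+3a+4\le\frac N2+2\sqrt N+5.\qquad∎
$$

*Proof of Theorem 2.* (a) Use Lemma 3 with $q=\lceil N/4\rceil$. The two rates differ by $1/(2q^2)<2\delta$.

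If $N=4q$, add the sinusoids $e(x/4)$ and $e(x/2)$. On $\mathbb C^4$, the functional $v\mapsto\sum_{m=0}^3i^mv_m$ has kernel spanned by $1$, $i^m$ and $(-1)^m$. It sends $m$ and $m^2$ to $-2-2i$ and $-4-8i$, which are independent over $\mathbb R$. By (5), Lemma 1 applies and gives $2q+2$ chirps.

If $N<4q$, restrict to the window $1\le n\le4q-1$. The range of $L$ becomes
$$
V=\{v:\operatorname{Re}v[q]=\operatorname{Re}v[2q]=\operatorname{Re}v[3q]\}.
$$
The complex span of $e(x/4)$ complements $V$. Lemma 1 gives $2q+1\le\lceil N/2\rceil+2$ chirps.

(b) Shift to the window $1\le n\le4q-1$. Choose a real quadratic polynomial $\phi$ such that $e^{-i\phi(x)}y[n]$ is purely imaginary at $x=1,2,3$. Changing $\phi(1)$ by $\pi$ changes the leading coefficient by $\pi/2$, so we may take that coefficient in $[-3\pi/4,-\pi/4]$. The rates of $e^{i\phi}\Phi(0)$ then have modulus at most $3/(8q^2)<\delta$.

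The map $\Psi_t(\phi,h)=e^{i\phi}\Phi(th)/t$ extends smoothly to $\Psi_0(\phi,h)=e^{i\phi}Lh$. Since $e^{-i\phi}y\in V$, there is an $h$ with $\Psi_0(\phi,h)=y$.

Multiply the derivative of $\Psi_0$ at this point by $e^{-i\phi}$. Variations of $h$ give $V$. Variations of $\phi$ give arbitrary real values at those of $q,2q,3q$ where $y\ne0$. There are at least two such points, so the derivative is onto. By the implicit function theorem, $\Psi_t=y$ has a nearby solution for small $t\neq0$. It uses $2q=\lceil N/2\rceil$ chirps with admissible rates. ∎

## 4. Algorithm

The fits above use large amplitudes that nearly cancel. The next theorem shows when this can be avoided.

**Theorem 3.** *(a) For every $\varepsilon>0$ there are $N_\varepsilon$ and $C_\varepsilon$ such that, if $N\ge N_\varepsilon$ and $\delta\ge6/N^2$, every $y\in\mathbb C^N$ is fitted by at most $(1/2+\varepsilon)N$ chirps with total power at most $C_\varepsilon\|y\|^2$.*

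*(b) For every $\mu\in(0,2/3)$ and $C_0>0$ there is $\kappa>0$ such that, if $\delta\le\kappa/N^2$, some $y\in\mathbb C^N$ has no fit by at most $\mu N$ chirps with total power at most $C_0\|y\|^2$.*

### 4.1. A fixed-point iteration

*Proof of Theorem 3(a).* Work in the setting of Lemma 3 with $q=\lceil N/4\rceil$ large. Constants $C$ depend only on $\varepsilon$. We invert $L$ where $M(\xi)$ is well conditioned, and fit the remaining samples by a few sinusoids.

*A norm.* For finitely supported sequences put $\|v\|_*=q^{-1}\sup_f|\sum_nv[n]e(-fn)|$. A smooth function $\psi(x)$ supported in $[-1,5]$ satisfies
$$
\|\psi v\|_*\le C\|\psi\|_{C^2}\|v\|_*,\qquad
\Big\|\psi\sum_{k=0}^{q-1}a_k\omega^{kn}\Big\|_*\le C\|\psi\|_{C^2}\max_k|a_k|. \tag{6}
$$
Indeed, $|\hat\psi(\nu)|\le C\|\psi\|_{C^2}/(1+\nu^2)$. Fourier inversion gives the first bound. By Poisson summation, the left side of the second is at most $\max|a_k|\sup_f\sum_{l\in\mathbb Z}|\hat\psi(qf-l)|$.

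Fix such a function $\psi_0$ equal to $1$ on $[0,4]$, and set $Q(h)=\psi_0(\Phi(h)-Lh)$. Since $\Phi(0)=0$ on all of $\mathbb Z$,
$$
Q(h)=\sum_{j=0}^1\sum_{a+b+c\ge2}\frac{i^{b+c}}{a!\,b!\,c!}\,\psi_0g_jx^{b+2c}\sum_k\sigma_{jk}^a\alpha_{jk}^b\beta_{jk}^c\,\omega^{kn}.
$$
Using (6) and $\|\psi_0g_jx^l\|_{C^2}\le C6^l$, we obtain
$$
\|Q(h)-Q(h')\|_*\le C\rho\|h-h'\|_\infty\qquad\text{if }\|h\|_\infty,\|h'\|_\infty\le\rho\le1. \tag{7}
$$

*The exceptional samples.* The function $\det M(\xi)$ extends analytically to the real line, and by Lemma 3 it has finitely many zeros in $[0,1]$. Let $Z\subset\mathbb R$ consist of these zeros, their negatives, $0$ and $1/2$, together with all integer translates. Put $X=Z\cap[0,4]$.

Choose $\lambda\in(0,2\varepsilon)$ and then $\eta\in(0,1/4)$ so that $|a-a'-l\lambda|>5\eta$ for all $a,a'\in X$ and all integers $l\ne0$. Let $\psi_1$ be smooth, equal to $1$ within $\eta$ of $X$, and supported within $2\eta$ of $X$. Put $p=\lfloor\lambda q\rfloor$ and
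$$
(Pv)[n]=\sum_{l\in\mathbb Z}(\psi_1v)[n+lp].
$$
For large $q$, distinct indices in the support of $\psi_1$ are incongruent modulo $p$. Thus $Pv=v$ whenever $x$ is within $\eta$ of $X$.

Being $p$-periodic, $Pv$ is a sum of $p$ sinusoids. Their amplitudes are at most $(q/p)\|\psi_1v\|_*\le C\|v\|_*$. Moreover, $\|\psi_0Pv\|_*\le C\|v\|_*$, because only boundedly many translates meet the support of $\psi_0$.

*The other samples.* Let $\varphi$ be smooth, even and $1$-periodic, zero near $Z$, and equal to $1$ at distance at least $\eta$ from $Z$. Let $\Gamma v$ be the unique $h$ such that $Lh=\varphi v$ on the window and $S_j,A_j,B_j$ vanish at every $r$ with $r/q\in Z$.

Each of $S_j(r),A_j(r),B_j(r)$ is a sum of eight terms of the form
$$
\psi(r/q)\,v[r+mq]\qquad\text{or}\qquad\psi(r/q)\,\overline{v[q-r+mq]},
$$
where $\psi\in C_c^\infty(0,1)$ is an entry of $\varphi M^{-1}$. The inverse DFT and (6) give $\|\Gamma v\|_\infty\le C\|v\|_*$.

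Define $Tv=\Gamma(v-\psi_0Pv)$. On the window, $v-Pv$ vanishes wherever $\varphi\ne1$. Hence
$$
LTv=v-Pv\ \text{ on the window},\qquad\|Tv\|_\infty\le C\|v\|_*. \tag{8}
$$

*The iteration.* Starting from $h^{(0)}=0$, compute
$$
h^{(l+1)}=T\big(v-Q(h^{(l)})\big).
$$
By (7) and (8), there are $\rho\in(0,1/2]$ and $c>0$, independent of $q$, such that this map is a contraction of the ball $\|h\|_\infty\le\rho$ whenever $\|v\|_*\le c$. Its fixed point satisfies
$$
v=\Phi(h)+P(v-Q(h))\quad\text{on the window}.
$$
All amplitudes here are at most $C$, and the rates lie in a fixed interval of length $(\pi+1)/(2\pi q^2)<2\delta$. By scaling, every $v$ is fitted by $2q+p$ chirps with amplitudes at most $C\|v\|_*$.

Finally, pad $y$ with zeros to length $4q$ and write $y[n]=\sum_{k<4q}a_ke(kn/(4q))$, so that $\sum|a_k|^2\le\|y\|^2$. At most $\varepsilon q$ coefficients exceed $\|y\|/\sqrt{\varepsilon q}$ in modulus. Keep those terms as sinusoids, and let $v$ be $\psi_0$ times the sum of the others.

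Splitting $k$ modulo $4$ in (6) gives $\|v\|_*\le C\|y\|/\sqrt q$. The resulting fit has total power at most $C\|y\|^2$. It uses at most $(2+3\varepsilon)q\le(1/2+\varepsilon)N$ chirps for large $N$. ∎

### 4.2. Necessity of the rate scale

*Proof of Theorem 3(b).* Suppose that every $y$ with $\|y\|\le1$ has such a fit. Let $\eta>0$ be small, $\Lambda=\log(1/\eta)$ and $\kappa=\eta^2$. Constants now depend only on $C_0$.

Write $t=n/N$, $\beta_k=N^2\tau_k$ and $Nf_k=b_k+\alpha_k$, with $b_k\in\{0,\dots,N-1\}$ and $0\le\alpha_k<1$. Expand $e(\alpha t+\beta t^2)=\sum_ja_j(\alpha,\beta)t^j$. Cauchy's estimates give $|a_j|+|\nabla a_j|\le C4^{-j}$ on $[-1,1]^2$. We have
$$
y[n]=\sum_jt^j\sum_bw_{bj}e(bt),\qquad w_{bj}=\sum_{k:\,b_k=b}s_ka_j(\alpha_k,\beta_k).
$$
Put $|w_b|_\circ=\sup_j2^j|w_{bj}|$. By Parseval's identity, the linear map $w\mapsto y$ satisfies
$$
\|y\|\le2\Big(\sum_b|w_b|_\circ^2\Big)^{1/2}. \tag{9}
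$$

Let $m_b$ be the number of $k$ with $b_k=b$, and let $l_b=\lceil N\sum_{b_k=b}|s_k|^2\rceil$. Since $\sum m_b\le N$ and $\sum l_b\le(C_0+1)N$, there are at most $C^N$ possible lists $(m_b,l_b)$.

Fix such a list. For $m=m_b\ge1$, we claim that the possible $w_b$ are covered by $\exp(m(3\Lambda+C\log\Lambda))$ balls of radius $C\eta\sqrt{l_b/N}$ in $|\cdot|_\circ$. The case $l_b=0$ is trivial. Otherwise divide the amplitudes by $\sqrt{l_b/N}$ and consider two cases.

- If $m\le\Lambda^2$, replace each $\beta_k$ by $0$, and round $\operatorname{Re}s_k$, $\operatorname{Im}s_k$ and $\alpha_k$ to multiples of $\eta/m$. The error is $O(\eta)$, and there are at most $(Cm/\eta)^{3m}$ outcomes.
- If $m>\Lambda^2$, use $2^j|w_{bj}|\le C\sqrt m\,2^{-j}$. Discard the indices $j>\log_2(m/\eta)$ and round the other numbers $2^jw_{bj}$ to precision $\eta$. The logarithm of the number of outcomes is at most $C\log^2(m/\eta)\le Cm$.

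This proves the claim. By (9), the unit ball of $\mathbb C^N$ is covered by $C^N\exp(\mu N(3\Lambda+C\log\Lambda))$ balls of radius $C\eta$. Comparing volumes gives $2\Lambda\le3\mu\Lambda+C\log\Lambda$, which is false for small $\eta$. ∎

## 5. Consequences for Identifiability

A mixture of $K$ chirps is *identifiable* from $N$ samples if no other mixture of at most $K$ chirps has the same samples. For $\delta=0$, generic mixtures are identifiable from $\lceil 3K/2\rceil$ samples [8]. Any positive $\delta$ raises the requirement to about $2K$, for every mixture.

**Theorem 4.** *(a) Let $\delta>0$. If some mixture of $K$ chirps is identifiable from $N$ samples, then $N>2K-6\sqrt K-10$. If also $\delta\ge6/N^2$, then $N\ge2K-3$.*

*(b) For every sufficiently small $\delta>0$, some mixture of three chirps, with nonzero amplitudes, distinct frequencies and rates in $\{-\delta,\delta\}$, is identifiable from five samples.*

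Since [2] allows $|\tau_k|=\delta$, part (b) shows that Theorem 1 of [2] does not hold for every admissible mixture.

*Proof.* (a) Theorem 1 forces $K<N/2+2\sqrt N+5$. For $N\le2K$ this gives $N>2K-4\sqrt{2K}-10$. Likewise, Theorem 2 forces $K\le\lceil N/2\rceil+1$.

(b) Let $F(w,\tau)\in\mathbb C^5$ denote (1), where $w=(s,f)\in\mathbb C^3\times\mathbb T^3$. Define
$$
H(y)=\begin{pmatrix}y_0&y_1&y_2&y_3\\y_1&y_2&y_3&y_4\\\bar y_4&\bar y_3&\bar y_2&\bar y_1\\\bar y_3&\bar y_2&\bar y_1&\bar y_0\end{pmatrix}.
$$
If $y=F(w,0)$ and $z_k=e(f_k)$, the coefficient vector of $\prod(z-z_k)$ lies in $\ker H(y)$. Thus $\det H(y)=0$, and $y$ determines the $z_k$ if $H(y)$ has rank three.

*Step 1: generic sinusoids.* For almost every $w$, the amplitudes are nonzero, the frequencies are distinct, $H(F(w,0))$ has rank three, and
$$
\det\nolimits_{\mathbb R}[\partial_wF,\ \partial_{\tau_k}F](w,0)\ne0,\qquad k=1,2,3. \tag{10}
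$$
By analyticity and symmetry, one example suffices for the rank and one for (10) with $k=1$. Take $z=(1,e(1/3),e(-1/3))$. The signal $(1,0,0,1,0)$ gives rank three.

For (10), the map $y\mapsto(y_3-y_0,y_4-y_1)/3$ has kernel spanned by the $z_k^n$. It sends $\partial_{f_k}F$ to $t_k(1,z_k)$ and $\partial_{\tau_1}F$ to $t_1(3,5)$, where $t_k=2\pi is_k$. These four vectors are independent over $\mathbb R$ when $t=(1,1,i)$.

*Step 2: limits of competing mixtures.* Consider a sequence of triples of distinct parameter pairs whose rates tend to zero. Along a subsequence, the spans of the chirps converge to one of
$$
\text{(I) }\operatorname{span}(z_1^n,z_2^n,z_3^n),\quad
\text{(II) }\operatorname{span}(z_1^n,pz_1^n,z_2^n),\quad
\text{(III) }z_1^n\operatorname{span}(1,p,ap^2+ibp^\perp).
$$
Here the $z_k$ are distinct and unimodular, $(a,b)$ is a real unit vector, and for some angle $\phi$,
$$
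p=n\cos\phi+n^2\sin\phi,\qquad p^\perp=-n\sin\phi+n^2\cos\phi.
$$

Case (I) occurs if no frequencies merge. Case (II) follows from a difference quotient if exactly two merge. If all three merge, order them so that the first two are farthest apart, and divide by the first chirp. The phases become $0$, $\epsilon p$ and $\alpha\epsilon p+\beta p^\perp$, with $0\le\alpha\le1$ and $|\beta|\le\epsilon\to0$. Uniformly in $\alpha$,
$$
e^{i(\alpha\epsilon p+\beta p^\perp)}-(1-\alpha)-\alpha e^{i\epsilon p}
=\tfrac12\alpha(1-\alpha)\epsilon^2(p^2+o(1))+i\beta(p^\perp+o(1)).
$$
The two coefficients on the right are not both zero, and normalizing them gives (III).

In each case the three limit vectors are independent on five samples. For (III), this follows by separating real and imaginary parts of polynomials of degree at most four. Hence the spans do converge.

*Step 3: avoiding (II) and (III).* The union of the spaces of either type lies in the image of the corresponding real-analytic parametrization by the connected nine-dimensional manifold $\mathbb T^3\times\mathbb C^3$. The function $\det H$ does not vanish identically on either image. Indeed, for real $y$,
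$$
\det H(y)=\prod_\pm\big[(y_0\pm y_3)(y_2\pm y_3)-(y_1\pm y_2)(y_1\pm y_4)\big].
$$
This equals $32\cdot(-64)$ for $y_n=n^2+(-1)^n$, of type (II), and $3488\cdot1440$ for $y_n=n^4$, of type (III).

The parts of these images inside $\{\det H=0\}$ therefore have zero nine-dimensional Hausdorff measure. By (10), $F(\cdot,0)$ is generically an immersion of a nine-dimensional manifold into that set. We can thus fix $w^0$ as in Step 1 such that $y^0=F(w^0,0)$ lies in no space of type (II) or (III).

*Step 4: uniqueness.* Choose $\nu$ outside the range of $\partial_wF(w^0,0)$. For $(y,\tau)$ near $(y^0,0)$, the equation $F(w,\tau)+u\nu=y$ has a unique solution $(w,u)$ near $(w^0,0)$, with $u=U(y,\tau)$ real. By (10), each $\partial U/\partial\tau_k$ has a constant nonzero sign there.

Let $\tau_k^*$ be $\delta$ times that sign, and put $y=F(w^0,\tau^*)$. For small $\delta$, every other $\tau\in[-\delta,\delta]^3$ has $U(y,\tau)<U(y,\tau^*)=0$. So no competing mixture has $w$ in a fixed neighborhood of $w^0$.

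Suppose competitors existed along a sequence $\delta\to0$, padded with zero amplitudes if necessary. Their limit span would contain $y^0$, so it would be of type (I). Since $H(y^0)$ has rank three, their frequencies would converge to those of $w^0$ after reordering. Their amplitudes would then converge as well, contradicting the previous paragraph. ∎

## 6. Conclusions

Arbitrarily small chirp rates reduce the number of components needed to fit every signal from $N$ to $N/2+O(\sqrt N)$. For $\delta\ge6/N^2$, the excess over $\lceil N/2\rceil$ is at most two, and $(1/2+\varepsilon)N$ components suffice with bounded total power when $N$ is large. An exact fit at these model orders therefore says nothing about whether the data came from chirps.

The exact value of $R_\delta(N)$ is not determined here. It remains open whether the term $O(\sqrt N)$ can be replaced by a constant for every $\delta>0$, and whether $R_\delta(N)=\lceil N/2\rceil$ for fixed $\delta>0$ and large $N$.
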